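\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\INT}{\mathrm{INT}}
\newcommand{\Lam}{\Lambda^I_{\mathrm{mix}}}
\newcommand{\Vi}{V^{\mathrm{int}}}
\newcommand{\Vp}{V^{\mathrm{per}}}
\newcommand{\Ve}{V^{\mathrm{ext}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\title{Optimal Constants and Admissible Supports for\\ Vitali Error Bounds in Mixed-Integer Recourse}
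\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex approximation of a mixed-integer recourse function changes the
first-stage objective by the expectation of a signed residual. If the residual
is slice-centered in $k$ directions of a box, this expectation is known to be at
most $2^{-k}$ times an $L^1$ envelope of the residual times a mixed (Vitali)
variation of the density. We determine what the box contributes to this bound.
First, when the variation includes the boundary, the optimal constant is
$4^{-k}$ in every dimension, with no independence assumption. It suffices to
count the mismatch between opposite faces, so a single inequality strengthens
both the smooth and the nonsmooth bound. The proof uses weighted coordinate
projectors, and it also gives the optimal constant for periodic mixed
derivatives of every order. Second, when only interior variation is counted,
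the optimal constant on a bounded Lipschitz support is either $2^{-k}$ or
infinite. For smooth or polyhedral supports it is finite exactly when no
section in two or more of the selected coordinates has a hole. In particular,
the box bound holds unchanged on every convex body.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

A two-stage mixed-integer recourse model with first-stage feasible set $X$ has
the form
\[
\min_{x\in X}\ c^\top x+Q(x),
\qquad
Q(x):=\E_f[v^{\INT}(\omega-Tx)],
\]
where $\omega\in\R^d$ has density $f$ and
\begin{equation}
\label{eq:recourse}
v^{\INT}(s):=\min_y\{q^\top y:\ Wy\ge s,\ y\in\Z_+^{n_2}\times\R_+^{n_3}\}.
\end{equation}
We assume that all recourse values and expectations are finite. Since $Q$ is
usually nonconvex, one often solves the model with a convex function
$\widetilde v$ in place of $v^{\INT}$ \cite{RVK15,RSVK16}. The resulting
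expected cost $\widetilde Q$ satisfies
\[
\widetilde Q(x)-Q(x)=\E_f[\varphi_x],
\qquad
\varphi_x(\omega):=(\widetilde v-v^{\INT})(\omega-Tx).
\]

Kryeziu \cite{K26} bounds such expectations on a box $S$. Suppose that a
residual $\varphi$ has zero mean on the lines in each of $k$ coordinate
directions $i\in I$. Then \cite[Theorems 2.11 and 2.25]{K26} give
\begin{equation}
\label{eq:known}
|\E_f[\varphi]|\le 2^{-k}\Lam(\varphi)\int_S|\partial_If|
\qquad\text{and}\qquad
|\E_f[\varphi]|\le 2^{-k}\Lam(\varphi)\,\Ve_I(f).
\end{equation}
Here $\partial_I=\prod_{i\in I}\partial_i$, and $\Lam(\varphi)$ is the largest
$L^1$ norm of $\varphi$ on an $I$-slice. The first bound is for smooth $f$. The
second uses the least mixed variation $\Ve_I(f)$ of an integrable extension of
$f$ to $\R^d$. A residual that is not centered is projected onto the centered
ones, and the remainder is charged as a defect.

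\subsection*{The role of the box}

We ask how much of \eqref{eq:known} is due to the box. The question has two
parts.

The first concerns the boundary. The constant in the first bound is optimal,
but the densities used to show this in \cite{K26} are largest in a corner of
$S$. The optimality of the second bound is left open there. We show that a
factor $2^k$ can be saved whenever the density agrees on opposite faces. More
precisely, let $\Vp_I(f)$ be the mixed variation of $f$ after opposite faces of
$S$ have been identified. We prove
\begin{equation}
\label{eq:headline}
|\E_f[\varphi]|\le4^{-k}\Lam(\varphi)\,\Vp_I(f),
\qquad
\Vp_I(f)\le\min\Bigl\{2^k\!\int_S|\partial_If|,\ \Ve_I(f)\Bigr\}.
\end{equation}
This implies the first bound in \eqref{eq:known} and improves the second by a
factor of at least $2^k$ for every density.

The second part concerns the shape of the support. The bound is transported in
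\cite{K26} to parallelotopes, with a correspondingly transformed derivative.
For other domains only a first-order estimate with an unspecified constant is
obtained \cite[Appendix A.11]{K26}. We show that the first bound in
\eqref{eq:known} either holds with its original constant or fails for every
constant. For regular supports, the topology of the coordinate sections decides
which case occurs.

\subsection*{Earlier bounds, weighted projectors, and holes}

For periodic functions of one variable, total-variation bounds are developed in
\cite{RVK16}, and higher-order versions in \cite{LRV18}. The case $k=1$ of
\eqref{eq:headline} is elementary and follows from the recentered primitive in
\cite[Lemma 2.4]{K26}. Kryeziu, Romeijnders and Ursavas \cite{KRU24} obtain
Vitali bounds in two dimensions under compact-support conditions, and we claim
no novelty for that case. Their argument uses the extreme points of the
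$\ell^1$ ball of matrices with zero row and column sums. Arrays with three or
more indices and prescribed line sums are far more complicated \cite{DO06}.

By duality, \eqref{eq:headline} concerns uniform approximation by sums of
functions of fewer variables, a subject that goes back to \cite{DS51}. Products
of Favard constants are known there when the mixed derivative is bounded in the
uniform norm \cite{HJS85}. In that setting the optimal one-dimensional method
is linear and can be applied one coordinate at a time. In ours the optimal
method subtracts the midpoint of the range of a function. This operation is
nonlinear, and applying it slice by slice destroys centering in the other
directions. In fact, no linear method has a constant below $2^{-k}$
(Appendix~\ref{app:linear}).

We instead place some of the derivatives on the density and use the slice norms
of the residual and of the mixed derivative of the density as weights. In the
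weighted Hilbert space, centering in two groups of variables is expressed by
two commuting orthogonal projectors. Exchanging them reduces the estimate to
two estimates of lower dimension. Passing to a Hilbert space by a change of
weight is a standard idea in the theory of absolutely summing operators
\cite{P67}.

The result on supports has two antecedents. The extension of Sobol', as
developed by Basu and Owen \cite{BO17}, controls mixed derivatives on regions
that contain the box spanned by a fixed anchor and any other point of the
region. Many convex sets, such as thin tilted ellipses, lack this property.
Conditions on holes also occur in Runge-type approximation theorems. Kalmes
\cite{Ka21} uses holes in hyperplane sections for operators with a single
characteristic direction. Our reduction to the support of a primitive follows
the duality argument of that theory, but our criterion involves sections of
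every dimension from $2$ to $k$.

\subsection*{Contributions}

\begin{itemize}
\item We compute the extension seminorm of \cite{K26}: the extension by zero is
always optimal (Proposition~\ref{prop:variations}).

\item We prove that one-dimensional constants multiply, although neither the
residual nor the density need be a product. This gives \eqref{eq:headline} and
its analogue for mixed derivatives of every order (Theorem~\ref{thm:main}).

\item We show that all these constants are optimal (Theorem~\ref{thm:sharp}).
In each dimension $d$, the constant $4^{-d}$ is attained by the shifted LP
relaxation of a model of the form \eqref{eq:recourse}
(Proposition~\ref{prop:model}).

\item We prove the dichotomy for general supports and characterize the regular
supports on which the interior bound holds (Theorems~\ref{thm:dichotomy}
and~\ref{thm:holes}).
\end{itemize}

Section~\ref{sec:box} treats boxes and Section~\ref{sec:supports} treats other
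supports. Section~\ref{sec:illustration} contains the extremal recourse model.
Appendix~\ref{app:linear} gives the dual form of the main bound and the lower
bound for linear methods.

\section{Problem setup and periodic variation bounds}
\label{sec:box}

Let $S=\prod_{i=1}^d[a_i,b_i]$, with side lengths $\ell_i=b_i-a_i>0$. For
$J\subseteq[d]:=\{1,\dots,d\}$, the subscripts $J$ and $-J$ select the
coordinates in $J$ and outside $J$. Throughout, $I\subseteq[d]$ is nonempty and
$k=|I|$. A function on $\R^d$ is \emph{periodic} if it has period $\ell_i$ in
coordinate $i$ for each $i$.

\subsection{Centering and three mixed variations}

We use the notation of \cite{K26}. The operator $\Pi_i$ averages a function
over $\omega_i\in[a_i,b_i]$. These operators are commuting projections. A
function $\varphi$ is \emph{centered on $I$} if $\Pi_i\varphi=0$ a.e.\ for all
$i\in I$. Put
\[
\mathcal P_I:=\prod_{i\in I}(\Id-\Pi_i),
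\qquad
\mathcal R_I:=\Id-\mathcal P_I,
\qquad
\Lam(\varphi):=\operatorname*{ess\,sup}_{\omega_{-I}}
\int_{S_I}|\varphi(\omega)|\,d\omega_I .
\]
Then $\mathcal P_I\varphi$ is centered on $I$, and
$\Lambda_{\mathrm{mix}}^{[d]}(\varphi)=\|\varphi\|_{L^1(S)}$. An \emph{order on
$I$} is a multi-index $r$ with $r_i\ge1$ for $i\in I$ and $r_j=0$ for
$j\notin I$. We write $D_I$ and $D^r$ for the distributional versions of
$\partial_I$ and $\partial^r$.

\begin{definition}[Interior, periodic, and extension variation]
For $f\in L^1(S)$, define the following elements of $[0,\infty]$:
\begin{align*}
\Vi_I(f)&:=\sup\Bigl\{\int_Sf\,\partial_I\zeta:\
\zeta\in C_c^\infty(\operatorname{int}S),\ |\zeta|\le1\Bigr\},\\
\Vp_I(f)&:=\sup\Bigl\{\int_Sf\,\partial_I\zeta:\
\zeta\in C^\infty(\R^d)\text{ periodic},\ |\zeta|\le1\Bigr\},\\
\Ve_I(f)&:=\inf\bigl\{|D_I\bar f|(\R^d):\
\bar f\in L^1(\R^d),\ \bar f=f\text{ a.e.\ on }S\bigr\}.
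\end{align*}
For an order $r$ on $I$, define $\Vp_r(f)$ in the same way as $\Vp_I(f)$, with
$\partial^r$ in place of $\partial_I$.
\end{definition}

Thus $\Vp_r(f)$ is the total variation of $D^rf$ on the torus obtained from
$S$. For smooth $f$ we have $\Vi_I(f)=\int_S|\partial_If|$, which is the Vitali
variation when $I=[d]$.

We will use the following fact twice. If $h\in L^1(\R^d)$ and $D^rh$ is a finite
measure, then
\begin{equation}
\label{eq:boundedtests}
\Bigl|\int_{\R^d}h\,\partial^r\xi\Bigr|\le\|\xi\|_\infty\,|D^rh|(\R^d)
\end{equation}
for every bounded smooth $\xi$ with bounded derivatives. To see this, test
against $\xi\,\chi(\cdot/R)$, where $\chi\in C_c^\infty(\R^d)$ takes values in
$[0,1]$ and equals one near the origin. The terms in which $\chi(\cdot/R)$ is
differentiated are $O(1/R)$, because $h$ is integrable.

\begin{proposition}[Optimal extension and comparison of the variations]
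\label{prop:variations}
For every $f\in L^1(S)$,
\[
\Ve_I(f)=|D_I(f\mathbf 1_S)|(\R^d),
\qquad
\Vi_I(f)\le\Vp_I(f)\le\min\{2^k\Vi_I(f),\ \Ve_I(f)\}.
\]
\end{proposition}

\begin{proof}
Choose nonzero $\chi_{j,n}\in C_c^\infty((a_j,b_j))$ with $0\le\chi_{j,n}\le1$
and $\chi_{j,n}\to1$ pointwise on $(a_j,b_j)$. For $\zeta\in C^\infty(\R^d)$,
set
\[
\tau_{i,n}(t):=a_i+\ell_i\frac{\int_{-\infty}^t\chi_{i,n}}{\int_\R\chi_{i,n}},
\qquad
(\mathcal T_n\zeta)(\omega):=
\zeta\bigl((\tau_{i,n}(\omega_i))_{i\in I},\omega_{-I}\bigr)
\prod_{j\notin I}\chi_{j,n}(\omega_j).
\]
The function $\mathcal T_n\zeta$ has bounded derivatives, and
$\|\mathcal T_n\zeta\|_\infty\le\sup_S|\zeta|$. Each variable in $I$ is
differentiated only once in $\partial_I$, so
\[
\partial_I\mathcal T_n\zeta
=(\mathcal T_n\partial_I\zeta)\prod_{i\in I}\tau_{i,n}'(\omega_i).
\]
This function vanishes outside $S$ and converges boundedly to $\partial_I\zeta$
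on $\operatorname{int}S$.

Let $\bar f$ be an integrable extension with $|D_I\bar f|(\R^d)<\infty$. By
\eqref{eq:boundedtests},
\begin{equation}
\label{eq:clamp}
\Bigl|\int_Sf\,\partial_I\zeta\Bigr|
=\lim_n\Bigl|\int_{\R^d}\bar f\,\partial_I\mathcal T_n\zeta\Bigr|
\le\sup_S|\zeta|\ |D_I\bar f|(\R^d).
\end{equation}
Taking $\zeta$ compactly supported shows that no extension has smaller
variation than $f\mathbf 1_S$. Taking $\zeta$ periodic gives $\Vp_I\le\Ve_I$.
Also $\Vi_I\le\Vp_I$, since an interior test function can be continued
periodically.

Finally, let $\zeta$ be periodic with $|\zeta|\le1$. Let $E_i$ substitute $a_i$
for $\omega_i$, and put $\zeta_0:=\prod_{i\in I}(\Id-E_i)\zeta$. Then
$\partial_I\zeta_0=\partial_I\zeta$ and $|\zeta_0|\le2^k$. Moreover,
$\zeta_0=0$ whenever $\omega_i\in\{a_i,b_i\}$ for some $i\in I$. Hence
$\mathcal T_n\zeta_0\in C_c^\infty(\operatorname{int}S)$, and
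\[
\int_Sf\,\partial_I\zeta=\lim_n\int_Sf\,\partial_I\mathcal T_n\zeta_0
\le2^k\Vi_I(f).\qedhere
\]
\end{proof}

\begin{remark}[Formulas for smooth densities]
\label{rem:smooth}
Let $\Delta_ih:=h|_{\omega_i=b_i}-h|_{\omega_i=a_i}$ and
$\Delta_J:=\prod_{i\in J}\Delta_i$. For $f\in C^k(S)$, integration by parts
gives
\[
\int_Sf\,\partial_I\zeta
=\sum_{J\subseteq I}(-1)^{k-|J|}\int_{S_{-J}}\Delta_J(\zeta\,\partial_{I\setminus J}f).
\]
The measures that appear here are carried by distinct open faces of $S$.
Therefore
\[
\Vp_I(f)=\sum_{J\subseteq I}\int_{S_{-J}}|\Delta_J\partial_{I\setminus J}f|,
\qquad
\Ve_I(f)=\sum_{J\subseteq I}\ \sum_{\xi\text{ vertex of }S_J}
\int_{S_{-J}}|\partial_{I\setminus J}f(\xi,\cdot)|.
\]
In particular, $\Vp_I(f)=\Vi_I(f)$ if $\Delta_if=0$ for all $i\in I$.
\end{remark}

\subsection{Tensorization without product structure}

For a box $S$ and an order $r$ on all of its coordinates, let $C(S,r)$ be the
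least constant such that
\begin{equation}
\label{eq:defC}
\Bigl|\int_S\varphi g\Bigr|
\le C(S,r)\,\|\varphi\|_{L^1(S)}\,\|\partial^rg\|_{L^1(S)}
\end{equation}
for every $\varphi\in L^1(S)$ centered in all directions and every smooth
periodic $g$.

The one-dimensional case rests on a classical theorem of Favard \cite{F37}; see
also \cite[Chapter 7]{DL93}. For $m\ge0$, put
\[
\kappa_m:=\frac{4}{\pi(2\pi)^m}\sum_{j=0}^\infty\frac{(-1)^{j(m+1)}}{(2j+1)^{m+1}},
\qquad\text{so that}\qquad
\kappa_0=1,\quad\kappa_1=\tfrac14,\quad\kappa_2=\tfrac1{32}.
\]
Let $\sigma_0(t):=\operatorname{sgn}\sin2\pi t$. For $m\ge1$, let
$B_m(t):=\sum_{n\ne0}(2\pi\mathrm in)^{-m}e^{2\pi\mathrm int}$ and
$\sigma_m:=B_m*\sigma_0$, with convolution over one period. Favard's theorem
states that
\begin{equation}
\label{eq:favard}
\min_{\lambda\in\R}\|B_m-\lambda\|_{L^1(0,1)}=\|\sigma_m\|_\infty=\kappa_m
\qquad(m\ge1).
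\end{equation}

\begin{lemma}[One direction]
\label{lem:one}
If $S$ is an interval of length $\ell$ and $r\ge1$, then
$C(S,r)\le\frac14\kappa_{r-1}\ell^{r-1}$.
\end{lemma}

\begin{proof}
By scaling, assume $\ell=1$. Over one period, $h:=g^{(r-1)}$ travels from its
minimum to its maximum and back. Hence the midpoint $\gamma$ of its range
satisfies $\|h-\gamma\|_\infty\le\frac14\|g^{(r)}\|_1$. If $r=1$, set
$g_0:=h-\gamma$. If $r\ge2$, set $g_0:=(B_{r-1}-\lambda)*(h-\gamma)$, where
$\lambda$ is optimal in \eqref{eq:favard}. In both cases $g-g_0$ is constant
and $\|g_0\|_\infty\le\frac14\kappa_{r-1}\|g^{(r)}\|_1$. Since $\varphi$ has
mean zero, $\int\varphi g=\int\varphi g_0$, and the bound follows.
\end{proof}

The next lemma is the main step.

\begin{lemma}[Exchange of weighted projectors]
\label{lem:tensor}
Let $S=S'\times S''$ and $r=(r',r'')$. If $C':=C(S',r')$ and $C'':=C(S'',r'')$
are finite, then $C(S,r)\le C'C''$.
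\end{lemma}

\begin{proof}
Write points of $S$ as $(s,t)$, and put $L':=\partial_s^{r'}$ and
$L'':=\partial_t^{r''}$. A function is centered in all directions exactly when
its Fourier coefficients vanish at every frequency with a zero coordinate.
Fej\'er means preserve this property and converge in $L^1$. We may therefore
assume that $\varphi$ is a trigonometric polynomial.

Dividing its coefficients by the symbol of $L''$, we obtain a real
trigonometric polynomial $\Phi$ with the same frequencies and
$L''\Phi=\varphi$. Set $\Psi:=L''g$. Periodic integration by parts gives
\begin{equation}
\label{eq:halfway}
\Bigl|\int_S\varphi g\Bigr|=\Bigl|\int_S\Phi\Psi\Bigr|.
\end{equation}
For each $t$, the function $\Phi(\cdot,t)$ is centered in all directions of
$S'$. For each $s$, the function $\Psi(s,\cdot)$ is centered in all directions
of $S''$, because $L''$ differentiates in each of them.

Fix $\varepsilon>0$ and define the continuous positive weights
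\[
\alpha(s):=\varepsilon+\int_{S''}|L''\Phi(s,t)|\,dt,
\qquad
\beta(t):=\varepsilon+\int_{S'}|L'\Psi(s,t)|\,ds.
\]
Their integrals are
\[
\bar\alpha=\|\varphi\|_{L^1(S)}+\varepsilon|S'|,
\qquad
\bar\beta=\|\partial^rg\|_{L^1(S)}+\varepsilon|S''|.
\]
In $H':=L^2(S',\alpha\,ds)$ and $H'':=L^2(S'',\beta\,dt)$, consider the closed
subspaces
\begin{align*}
M'&:=\{w\in H':\ \alpha w\text{ is centered in all directions of }S'\},\\
M''&:=\{w\in H'':\ \beta w\text{ is centered in all directions of }S''\}.
\end{align*}
On $H:=H'\otimes H''=L^2(S,\alpha\beta\,ds\,dt)$, let $P'$ be the orthogonal
projector onto $M'$ in the variable $s$. Let $P''$ be the orthogonal projector
onto $M''$ in the variable $t$. They act on different tensor factors, so they
commute.

Put $\widehat\Phi:=\Phi/\alpha$ and $\widehat\Psi:=\Psi/\beta$. The centering
properties above say that $P'\widehat\Phi=\widehat\Phi$ and
$P''\widehat\Psi=\widehat\Psi$. Consequently,
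\begin{equation}
\label{eq:exchange}
\int_S\Phi\Psi
=\langle P'\widehat\Phi,P''\widehat\Psi\rangle_H
=\langle P''\widehat\Phi,P'\widehat\Psi\rangle_H .
\end{equation}

We bound the two factors on the right. Fix $s$. The choice of $\alpha$ gives
$\|L''\widehat\Phi(s,\cdot)\|_{L^1(S'')}\le1$. If $w\in M''$ has norm one, then
$\beta w$ is centered, and $\|\beta w\|_{L^1(S'')}\le\bar\beta^{1/2}$ by the
Cauchy--Schwarz inequality. Inequality \eqref{eq:defC} on $S''$ now gives
\[
|\langle\widehat\Phi(s,\cdot),w\rangle_{H''}|
=\Bigl|\int_{S''}\beta(t)w(t)\,\widehat\Phi(s,t)\,dt\Bigr|
\le C''\bar\beta^{1/2}.
\]
Taking the supremum over $w$ yields
$\|(P''\widehat\Phi)(s,\cdot)\|_{H''}\le C''\bar\beta^{1/2}$. After squaring
and integrating against $\alpha(s)\,ds$, we obtain
\[
\|P''\widehat\Phi\|_H\le C''(\bar\alpha\bar\beta)^{1/2}.
\]
Likewise, $\|L'\widehat\Psi(\cdot,t)\|_{L^1(S')}\le1$ for each $t$. Inequality
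\eqref{eq:defC} on $S'$ gives
$\|(P'\widehat\Psi)(\cdot,t)\|_{H'}\le C'\bar\alpha^{1/2}$, and hence
\[
\|P'\widehat\Psi\|_H\le C'(\bar\alpha\bar\beta)^{1/2}.
\]
By \eqref{eq:halfway} and \eqref{eq:exchange},
$|\int_S\varphi g|\le C'C''\bar\alpha\bar\beta$. Let $\varepsilon\downarrow0$.
\end{proof}

\subsection{The centered bound and its optimality}

For an order $r$ on $I$, write
\[
c_r:=4^{-k}\prod_{i\in I}\kappa_{r_i-1}\,\ell_i^{\,r_i-1}.
\]

\begin{theorem}[Periodic mixed-derivative bound]
\label{thm:main}
Let $\varphi\in L^\infty(S)$ be centered on $I$, let $r$ be an order on $I$, and
let $f\in L^1(S)$ satisfy $\Vp_r(f)<\infty$. Then
\begin{equation}
\label{eq:main}
\Bigl|\int_S\varphi f\Bigr|\le c_r\,\Lam(\varphi)\,\Vp_r(f).
\end{equation}
In particular, every probability density with $\Vi_I(f)<\infty$ satisfies
\begin{equation}
\label{eq:first}
|\E_f[\varphi]|
\le4^{-k}\Lam(\varphi)\,\Vp_I(f)
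\le\Lam(\varphi)\min\{2^{-k}\Vi_I(f),\ 4^{-k}\Ve_I(f)\}.
\end{equation}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:one} and~\ref{lem:tensor} give $C(S_I,r_I)\le c_r$ by induction
on $k$. Continue $f$ periodically and convolve it with a nonnegative mollifier
to obtain $f_\varepsilon$. Then $f_\varepsilon\to f$ in $L^1(S)$. Moving the
mollifier onto the test function shows that
$\|\partial^rf_\varepsilon\|_{L^1(S)}\le\Vp_r(f)$.

For a.e.\ $\omega_{-I}$, the function $\varphi(\cdot,\omega_{-I})$ is centered
in all directions of $S_I$. Thus
\[
\Bigl|\int_{S_I}\varphi f_\varepsilon\,d\omega_I\Bigr|
\le c_r\,\Lam(\varphi)\int_{S_I}|\partial^rf_\varepsilon|\,d\omega_I .
\]
Integrating over $\omega_{-I}$ and letting $\varepsilon\downarrow0$ proves
\eqref{eq:main}. For \eqref{eq:first}, take $r_i=1$ for $i\in I$ and apply
Proposition~\ref{prop:variations}.
\end{proof}

Note that \eqref{eq:first} needs neither smoothness of $f$ nor an extension of
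finite variation.

\begin{theorem}[Optimality of the constants]
\label{thm:sharp}
For a probability density $f$ on $S$, let $e_I(f)$ be the supremum of
$|\E_f[\varphi]|$ over all bounded $\varphi$ that are centered on $I$ and
satisfy $\Lam(\varphi)\le1$.
\begin{enumerate}
\item[(i)] If $f=\prod_jf_j$ is a product of probability densities and $f_i$ is
bounded and unimodal for $i\in I$, then $e_I(f)=4^{-k}\Vp_I(f)$.
\item[(ii)] The optimal constant in the second inequality of \eqref{eq:known}
is $4^{-k}$, even for smooth densities with compact support in
$\operatorname{int}S$.
\item[(iii)] For every order $r$ on $I$, some probability density satisfies
$0<e_I(f)=c_r\Vp_r(f)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f$ be a product density with $f_i$ bounded for $i\in I$. Choose sets
$A_i^+$ and $A_i^-$ of positive measure on which $f_i$ is within $\delta$ of its
essential supremum and infimum, respectively. The residual
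\[
\varphi(\omega):=\prod_{i\in I}\frac12
\Bigl(\frac{\mathbf 1_{A_i^+}(\omega_i)}{|A_i^+|}
-\frac{\mathbf 1_{A_i^-}(\omega_i)}{|A_i^-|}\Bigr)
\]
is centered on $I$ and has $\Lam(\varphi)\le1$. Letting $\delta\downarrow0$
gives
\begin{equation}
\label{eq:lower}
e_I(f)\ge\prod_{i\in I}\tfrac12\osc f_i,
\end{equation}
where $\osc$ denotes essential oscillation. If the derivatives $D^{r_i}f_i$ are
finite measures on the circle, then $D^rf$ is a product measure on the torus.
In that case $\Vp_r(f)=\prod_{i\in I}\Vp_{r_i}(f_i)$.

A unimodal $f_i$ rises once and falls once around the circle, so its periodic
variation is $2\osc f_i$. Thus \eqref{eq:lower} matches \eqref{eq:main}, which
proves (i). For (ii), take all marginals smooth, unimodal and compactly
supported. Then $\Ve_I(f)=\Vp_I(f)>0$ by Remark~\ref{rem:smooth}.

For (iii), take $f_i(t)=\ell_i^{-1}(1+\sigma_{r_i-1}(t/\ell_i))$ for $i\in I$,
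and uniform marginals otherwise. These are probability densities, because
$\sigma_m(t+\frac12)=-\sigma_m(t)$ and $\|\sigma_m\|_\infty=\kappa_m\le1$. We
have $\frac12\osc f_i=\kappa_{r_i-1}/\ell_i$. Since $D^m\sigma_m=\sigma_0$ has
periodic variation $4$, we also have $\Vp_{r_i}(f_i)=4\ell_i^{-r_i}$. Again
\eqref{eq:lower} matches \eqref{eq:main}.
\end{proof}

Part (i) agrees with the sharpness of $2^{-k}$ in \cite{K26}. For monotone
marginals, the jump between the endpoints doubles each marginal variation, so
$\Vp_I=2^k\Vi_I$.

\subsection{Noncentered and periodic residuals}

\begin{corollary}[Defect-adjusted recourse bound]
\label{cor:defect}
Let $f$ be a probability density on $S$ with $\Vp_r(f)<\infty$ for an order $r$
on $I$. If $\varphi_x\in L^\infty(S)$, then
\[
|\widetilde Q(x)-Q(x)|
\le c_r\,\Lam(\mathcal P_I\varphi_x)\,\Vp_r(f)
+\|\mathcal R_I\varphi_x\|_{L^\infty(S)}.
\]
If the right-hand side is at most $\varepsilon$ for all $x\in X$, then every
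minimizer of the approximating model is $2\varepsilon$-optimal in the original
model.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $\mathcal P_I\varphi_x$, and bound
$\mathcal R_I\varphi_x$ by its supremum norm. The last claim holds because the
two objectives differ by at most $\varepsilon$ on $X$.
\end{proof}

The nonconstant part of the defect can also be controlled by variation. We use
Hoeffding's decomposition \cite{H48}, as is customary for quadrature errors
\cite{Hi98}. For $J\subseteq[d]$, set
$\varphi_J:=\mathcal P_J\prod_{j\notin J}\Pi_j\varphi$, with
$\mathcal P_\varnothing=\Id$. Let $f_J$ be the marginal density of $\omega_J$,
whose variation is computed on $S_J$.

\begin{corollary}[Bound without a supremum-norm defect]
\label{cor:anova}
Let $\varphi\in L^\infty(S)$, and let $f$ be a probability density whose
marginals have finite periodic variation. Then
\[
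\Bigl|\E_f[\varphi]-\frac1{|S|}\int_S\varphi\Bigr|
\le\sum_{\varnothing\ne J\subseteq[d]}
4^{-|J|}\,\|\varphi_J\|_{L^1(S_J)}\,\Vp_J(f_J).
\]
Equality can hold with every term on the right positive.
\end{corollary}

\begin{proof}
Expanding $\prod_j(\Pi_j+(\Id-\Pi_j))$ gives $\varphi=\sum_J\varphi_J$, and
$\varphi_\varnothing$ is the mean of $\varphi$ over $S$. Each other $\varphi_J$
depends only on $\omega_J$ and is centered on $J$. Apply
Theorem~\ref{thm:main} on $S_J$ to $\varphi_J$ and $f_J$.

For equality, put $h_i:=\sigma_0(\omega_i/\ell_i)$ and take
$f=|S|^{-1}\prod_i(1+h_i)$ and
$\varphi=\sum_{J\ne\varnothing}t_J\prod_{i\in J}h_i$, with $t_J>0$. Then
$\|\varphi_J\|_{L^1(S_J)}=t_J|S_J|$ and $\Vp_J(f_J)=4^{|J|}/|S_J|$. Both sides
equal $\sum_Jt_J$.
\end{proof}

For periodic residuals, which are the setting of \cite{RVK16,LRV18} in one
variable, the density may have full support and no tail term is needed.

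\begin{corollary}[Periodic residuals on $\R^d$]
\label{cor:periodic}
Let $\varphi\in L^\infty(\R^d)$ be periodic, with $\varphi|_S$ centered on $I$.
Let $r$ be an order on $I$, and let $p$ be a probability density on $\R^d$ such
that $D^rp$ is a finite measure. Then
\[
|\E_p[\varphi]|\le c_r\,\Lam(\varphi|_S)\,|D^rp|(\R^d),
\]
and $c_r$ is optimal.
\end{corollary}

\begin{proof}
Sum the translates of $p$ over the period lattice to obtain a density $f$ on
$S$. Then $\E_p[\varphi]=\E_f[\varphi]$, and \eqref{eq:boundedtests} gives
$\Vp_r(f)\le|D^rp|(\R^d)$. Apply Theorem~\ref{thm:main}.

For optimality, mollify the density in Theorem~\ref{thm:sharp}(iii). This gives
a smooth periodic $f$ and a residual $\varphi$ for which \eqref{eq:main} is
arbitrarily close to equality. Fix a nonzero $w\in C_c^\infty(\R^d)$ with
$w\ge0$, and let $p_R$ be the density proportional to $f\,w(\cdot/R)$. As
$R\to\infty$, averaging over periods and the Leibniz rule give
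$\E_{p_R}[\varphi]\to\E_f[\varphi]$ and
$\|\partial^rp_R\|_{L^1(\R^d)}\to\Vp_r(f)$.
\end{proof}

\section{General supports and a topological obstruction}
\label{sec:supports}

Let $d\ge2$, and let $\Omega\subset\R^d$ be a nonempty bounded open set with
$|\partial\Omega|=0$. Write
\[
F:=\R^d\setminus\Omega,\qquad G:=\R^d\setminus\overline\Omega .
\]
A \emph{chord} is a connected component of the intersection of $\Omega$ with a
line. We call $\varphi\in L^\infty(\Omega)$ \emph{centered on $I$} if, for each
$i\in I$ and almost every line in direction $i$, its integral over every chord
on that line is zero. On a box this is the earlier definition.

Extend $\varphi$ by zero and fix a box $S$ whose interior contains
$\overline\Omega$. Then $\varphi$ is centered on $I$ as a function on $S$, and
$\Lam(\varphi)$ does not depend on the choice of $S$.

\begin{definition}[Vitali constant of a support]
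Let $K_I(\Omega)$ be the least $K$ such that
\[
|\E_f[\varphi]|\le K\,\Lam(\varphi)\int_\Omega|\partial_If|
\]
for all $\varphi\in L^\infty(\Omega)$ centered on $I$ and all $f\in C^k(\R^d)$
whose restriction to $\Omega$ is a probability density. Set
$K_I(\Omega)=\infty$ if there is no such $K$.
\end{definition}

\subsection{The two possible constants}

For nonempty $J\subseteq I$, define the orthant primitive
\[
(U_J\varphi)(\omega):=\int_{t_J\ge\omega_J}\varphi(t_J,\omega_{-J})\,dt_J .
\]
Centering implies that $U_J\varphi=0$ a.e.\ outside $S$. By
\cite[Theorem 2.11]{K26}, for every $g\in C^k(\R^d)$,
\begin{equation}
\label{eq:primitive}
\|U_I\varphi\|_\infty\le2^{-k}\Lam(\varphi),
\qquad
\int_\Omega\varphi g=\int_{\R^d}(U_I\varphi)\,\partial_Ig .
\end{equation}

\begin{theorem}[Dichotomy]
\label{thm:dichotomy}
If $U_I\varphi=0$ a.e.\ on $G$ for every bounded $\varphi$ centered on $I$, then
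$K_I(\Omega)=2^{-k}$. Otherwise $K_I(\Omega)=\infty$. In the latter case there
are a centered $\varphi$ and a positive smooth density $f$ with
$\partial_If=0$ on $\Omega$ and $\E_f[\varphi]\ne0$.
\end{theorem}

\begin{proof}
In the first case, \eqref{eq:primitive} and $|\partial\Omega|=0$ give
$K_I(\Omega)\le2^{-k}$. For the reverse inequality, choose a closed box
$\prod_jR_j\subset\Omega$ with nonempty interior. For $i\in I$, let $h_i$ equal
$-1$ on the first third of $R_i$, $+1$ on the last third, and zero elsewhere.
Let $g_i$ be smooth and nondecreasing on $\R$, rising from $0$ to $1$ within the
middle third and constant on either side. For $j\notin I$, let
$h_j=\mathbf 1_{R_j}$, and let $g_j$ be a smooth probability density supported
in $R_j$. Then $\varphi=\prod_jh_j$ is centered on $I$. With $g=\prod_jg_j$,
\[
\int_\Omega\varphi g=\prod_{i\in I}\frac{|R_i|}3=2^{-k}\Lam(\varphi),
\qquad
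\int_\Omega|\partial_Ig|=1 .
\]
Normalizing $g$ on $\Omega$ shows that $K_I(\Omega)\ge2^{-k}$.

In the second case, there are a centered $\varphi$ and a nonnegative
$\theta\in C_c^\infty(G)$ with $\int(U_I\varphi)\theta\ne0$. Set
\[
g(\omega):=1+\int_{t_I\le\omega_I}\theta(t_I,\omega_{-I})\,dt_I .
\]
This function is smooth and positive, and $\partial_Ig=\theta$ vanishes on
$\Omega$. By \eqref{eq:primitive}, $\int_\Omega\varphi g\ne0$. Take
$f=g/\int_\Omega g$.
\end{proof}

\subsection{Holes in coordinate sections}

For $A\subseteq\R^d$, $J\subseteq[d]$ and $z\in\R^{[d]\setminus J}$, write
$A_{J,z}:=\{t\in\R^J:(t,z)\in A\}$. If $J=[d]$, the only section is $A$ itself.
A \emph{hole} of $\Omega_{J,z}$ is a bounded connected component of $F_{J,z}$.

\begin{definition}[Section-regular support]
The set $\Omega$ is \emph{section-regular} if, for every $J\subseteq[d]$ with
$|J|\ge2$ and almost every $z$, the set $G_{J,z}$ has finitely many components
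and is dense in $F_{J,z}$. For $J=[d]$, this is a condition on $G$ and $F$
themselves.
\end{definition}

The usual supports are section-regular. If $\Omega$ is convex, then almost every
section plane either meets $\Omega$ or misses $\overline\Omega$, and the
condition holds for all such planes. If $\Omega$ is a domain with $C^\infty$
boundary, then almost every section has smooth boundary by Sard's theorem. If
$\Omega=\operatorname{int}\overline\Omega$ is polyhedral, or more generally
semialgebraic, then the sections of $G$ have finitely many components. Taking
closures commutes with taking sections for almost every $z$, by Hardt's
triviality theorem \cite[Section 9.3]{BCR98}. Bounded Lipschitz domains in the
plane are also section-regular.

\begin{theorem}[Topological criterion]
\label{thm:holes}
Let $\Omega$ be section-regular. Then $K_I(\Omega)=2^{-k}$ if and only if no
section $\Omega_{J,z}$ with $J\subseteq I$ and $|J|\ge2$ has a hole.
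\end{theorem}

\begin{proof}
Suppose that there are no such holes, and let $\varphi$ be centered on $I$. We
show by induction on $|J|$ that $U_J\varphi=0$ a.e.\ on $G$ for each nonempty
$J\subseteq I$. A ray that starts outside $\Omega$ meets $\Omega$ in a countable
union of complete chords. This proves the case $|J|=1$.

Let $|J|\ge2$. For almost every $z$, the function $w:=(U_J\varphi)(\cdot,z)$ is
continuous on $\R^J$, vanishes outside $S_J$, and has weak derivatives
\[
\partial_jw=-(U_{J\setminus\{j\}}\varphi)(\cdot,z),\qquad j\in J.
\]
By the induction hypothesis and Fubini's theorem, these derivatives vanish
a.e.\ on $G_{J,z}$ for almost every $z$. Hence $w$ is constant on each component
of the open set $G_{J,z}$. By section-regularity and continuity, $w$ takes
finitely many values on $F_{J,z}$. It is therefore constant on each component of
$F_{J,z}$. Every such component is unbounded, so $w=0$ on $F_{J,z}$. This
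completes the induction, and Theorem~\ref{thm:dichotomy} gives
$K_I(\Omega)=2^{-k}$.

Conversely, suppose that $\Omega_{J,z}$ has a hole, with $J\subseteq I$ and
$|J|\ge2$. A compact component of a locally compact Hausdorff space is contained
in a compact open subset. Thus there is a nonempty compact set
$A\subset F_{J,z}$ such that $F_{J,z}\setminus A$ is closed. Choose
$\chi\in C_c^\infty(\R^J)$ equal to one near $A$ and zero near
$F_{J,z}\setminus A$. Then $\supp\nabla\chi\times\{z\}$ is a compact subset of
$\Omega$. Hence there is a smooth compactly supported $\eta$ with $\eta(z)=1$
and
\[
\supp\nabla\chi\times\supp\eta\subset\Omega .
\]
If $J=[d]$, take $\eta=1$. Define
\[
U(\omega):=\chi(\omega_J)\eta(\omega_{-J}),
\qquad
\varphi:=(-1)^k\partial_IU .
\]
For each $i\in I$, the set $I\setminus\{i\}$ meets $J$, so
$\partial_{I\setminus\{i\}}U\in C_c^\infty(\Omega)$. Its derivative in direction
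$i$ integrates to zero over every chord in that direction. Thus $\varphi$ is
supported in $\Omega$ and centered on $I$. Moreover, $U_I\varphi=U$. The
continuous function $U$ equals one on $A\times\{z\}\subset F=\overline G$, so it
does not vanish a.e.\ on $G$. Theorem~\ref{thm:dichotomy} gives
$K_I(\Omega)=\infty$.
\end{proof}

\begin{corollary}[Convex and planar supports]
\label{cor:convex}
Every nonempty bounded open convex set has $K_I(\Omega)=2^{-k}$ for all $I$. A
bounded connected Lipschitz domain in the plane has $K_{\{1,2\}}(\Omega)=1/4$ if
it is simply connected, and $K_{\{1,2\}}(\Omega)=\infty$ otherwise.
\end{corollary}

\begin{proof}
Sections of a convex set are convex. From a point outside a convex set, at least
one of any two opposite rays avoids the set, so there are no holes. A bounded
connected planar domain is simply connected exactly when its complement has no
bounded component.
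\end{proof}

The Vitali bound therefore applies to densities on ellipsoids and budget
polytopes, in the original coordinates and with no boundary term. For a
noncentered residual on such a support, any bounded $\psi$ centered on $I$ gives
\[
|\E_f[\varphi]|\le2^{-k}\Lam(\psi)\int_\Omega|\partial_If|
+\|\varphi-\psi\|_{L^\infty(\Omega)} .
\]

In higher dimensions, the topology of $\Omega$ alone does not determine the
constant.

\begin{example}[A cup and a tilted ring]
Let $I=[3]$. The cup $(0,3)^3\setminus([1,2]^2\times[1,3])$ is contractible.
Its upper horizontal sections have a hole, so its constant is infinite. Next
consider the solid tori
\[
\Omega_t:=\{\omega:\ 1<\omega_1^2+\omega_2^2<4,\ |\omega_3-\omega_1|<t\},
\qquad t>0.
\]
Every vertical line meets $\Omega_t$ in at most one interval, so sections with
$3\in J$ have no holes. At height $z$, the complement of the horizontal section
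consists of the closed unit disc, the set $\{\omega_1^2+\omega_2^2\ge4\}$, and
the half-planes $\{|\omega_1-z|\ge t\}$. If $t\le1$, the disc always meets one of
the half-planes. If $t>1$, it is a hole at height zero. Hence
$K_I(\Omega_t)=1/8$ for $t\le1$, and $K_I(\Omega_t)=\infty$ for $t>1$.
\end{example}

\begin{remark}[Scope of the criterion]
Theorem~\ref{thm:dichotomy} covers every bounded Lipschitz domain.
Theorem~\ref{thm:holes} uses section-regularity, and we do not know whether
its criterion is valid for all Lipschitz domains when $d\ge3$.
\end{remark}

\section{Recourse illustration}
\label{sec:illustration}

The residuals in Theorem~\ref{thm:sharp} were chosen freely. We now show that
the constant $4^{-d}$ does not improve when the residual is required to come
from a convex approximation of a recourse function.

Let $\Gamma:=\{z\in\Z^d:\mathbf 1^\top z\text{ is even}\}$. In
\eqref{eq:recourse}, take $W=[W_1\ W_2]$ and $y=(y_1,y_2)$, with $y_1$ integer
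and $y_2$ continuous. The columns of $W_1$ are a basis of $\Gamma$ together with
their negatives. The columns of $W_2$ are the vectors in $\{-1,1\}^d$. Define
the cost by $q^\top y:=\mathbf 1^\top Wy+\mathbf 1^\top y_2$. The LP relaxation
has value $\mathbf 1^\top s$, and we use the shifted relaxation
$\widetilde v(s):=\mathbf 1^\top s+\frac12$.

\begin{proposition}[An extremal recourse model]
\label{prop:model}
In this model, let $\omega$ have a density $p$ on $\R^d$. Then
Corollary~\ref{cor:periodic} applies with $I=[d]$ and gives
\[
|\widetilde Q(x)-Q(x)|\le\frac{|D_{[d]}p|(\R^d)}{2^{d+1}(d+1)}
\qquad\text{for all }x.
\]
Equality holds when $\omega-Tx$ is uniform on $[-\frac12,\frac12]^d$.
\end{proposition}

\begin{proof}
The least value of $\mathbf 1^\top y_2$ subject to $W_2y_2=u$ and $y_2\ge0$ is
$\|u\|_\infty$. The least cost subject to $Wy=s$ is therefore
$\mathbf 1^\top s+\rho(s)$, where $\rho(s):=\min_{z\in\Gamma}\|s-z\|_\infty$.
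This cost is nondecreasing in each $s_i$, because $\rho$ is $1$-Lipschitz. Hence
it equals $v^{\INT}(s)$.

Write $s=z+u$ with $z\in\Z^d$ and $\|u\|_\infty\le\frac12$. Every integer point
other than $z$ is at distance at least $1-\|u\|_\infty$ from $s$. This distance
is attained by moving $z$ one step toward $s$ in a coordinate where $|u_i|$ is
largest. Thus $\rho(s)=\|u\|_\infty$ if $z\in\Gamma$, and
$\rho(s)=1-\|u\|_\infty$ otherwise. It follows that
\[
(\widetilde v-v^{\INT})(z+u)=(-1)^{\mathbf 1^\top z}\bigl(\tfrac12-\|u\|_\infty\bigr).
\]
The residual changes sign under a unit shift in any coordinate. Each $\varphi_x$
therefore has period $2$ in every coordinate and is centered on $[d]$ in
$S=[0,2]^d$. The integral of $\frac12-\|u\|_\infty$ over
$[-\frac12,\frac12]^d$ is $1/(2(d+1))$, so
$\|\varphi_x\|_{L^1(S)}=2^d/(2(d+1))$. Multiplying by $4^{-d}$ gives the stated
bound. For the uniform law, $|D_{[d]}p|(\R^d)=2^d$ and
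$\E_p[\varphi_x]=1/(2(d+1))$.
\end{proof}

The gain is also visible in the experiment of \cite[Section 5]{K26}. Its density
is a product of two symmetric truncated normal densities, so
$\Vp_{[2]}=\Vi_{[2]}$. The centered term in each Vitali audit value reported
there can thus be divided by four. For the calibrated LP approximation it falls
from about $0.210$ to about $0.052$, while the defect is unchanged. By
Theorem~\ref{thm:sharp}(i), no smaller coefficient is valid for all centered
residuals under this density.

\section{Conclusion}

The Vitali bound for slice-centered residuals depends on the box less than its
original form suggests. Once the mismatch between opposite faces is counted as
variation, the optimal constant is $4^{-k}$ for dependent as well as independent
densities. The same projector argument gives the optimal constants at all higher
orders. The interior bound with constant $2^{-k}$ holds on every convex body,
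and among section-regular supports its only obstruction is a hole in a
coordinate section.

\appendix

\section{Dual form and the limit of linear methods}
\label{app:linear}

Let $\mathcal N\subset L^1(S)$ be the space of sums of integrable functions that
each omit at least one variable. Expanding $\mathcal R_{[d]}$ shows that
$\mathcal N=\ker\mathcal P_{[d]}$. Let $\mathcal V$ be the space of
$f\in L^1(S)$ with $\Vp_{[d]}(f)<\infty$.

\begin{proposition}[Nonlinear and linear approximation]
\leavevmode
\begin{enumerate}
\item[(i)] For every $f\in\mathcal V$ there is $g\in\mathcal N$ with
$\|f-g\|_\infty\le4^{-d}\Vp_{[d]}(f)$.
\item[(ii)] If a linear map $L:\mathcal V\to\mathcal N$ satisfies
$\|f-Lf\|_\infty\le C\,\Vp_{[d]}(f)$ for all $f\in\mathcal V$, then
$C\ge2^{-d}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Equip the bounded functions centered on $[d]$ with the $L^1$ norm. By
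Theorem~\ref{thm:main}, the functional $\varphi\mapsto\int_S\varphi f$ has norm
at most $4^{-d}\Vp_{[d]}(f)$ on this space. The Hahn--Banach theorem represents
it by some $h\in L^\infty(S)$ with the same bound. For every bounded $\psi$,
\[
\int_S\psi\,\mathcal P_{[d]}(f-h)=\int_S(\mathcal P_{[d]}\psi)(f-h)=0 .
\]
Hence $g:=f-h$ belongs to $\mathcal N$.

(ii) The periodic variation vanishes on $\mathcal N$, so $L$ is the identity
there. Divide each side of $S$ into $n\ge2$ equal parts. Let $\mathcal S_n$ be
the space of functions that are constant on each of the $n^d$ cells, and let
$A_n$ average over cells. Since $A_n$ commutes with every $\Pi_i$, the
restriction of $A_nL$ to $\mathcal S_n$ is a projection onto
$\mathcal N\cap\mathcal S_n$. This subspace has codimension $(n-1)^d$. Therefore
$A_n(\Id-L)$ has trace $(n-1)^d$ on $\mathcal S_n$.

Computing the trace in the basis of cell indicators, we find a cell $R$ on which
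$\mathbf 1_R-L\mathbf 1_R$ has average at least $(1-1/n)^d$. Since
$\Vp_{[d]}(\mathbf 1_R)=2^d$, we obtain $2^dC\ge(1-1/n)^d$. Let $n\to\infty$.
\end{proof}

\end{document}
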